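\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newcommand\Prob{{\mathbb P}}
\newcommand\E{{\mathbb E}}
\newcommand\F{{\mathbb F}}
\newcommand\G{{\mathbb G}}
\newcommand\Hf{{\mathbb H}}
\newcommand\K{{\mathbb K}}
\newcommand\Z{{\mathbb Z}}
\newcommand\Q{{\mathbb Q}}
\newcommand\R{{\mathbb R}}
\newcommand\T{{\mathbb T}}
\newcommand\ee{{\bf e}}
\newcommand\hgt{{\rm ht}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\begin{center}
{\bf \Huge The length of the arithmetic codeword for non-dyadic ergodic sources}

\bigskip
{\bf \large Claude. Autonomous unpublished manuscript}
\end{center}

\section*{Abstract}
The number of bits sent by an arithmetic coder depends on the position of the final interval within the dyadic grid whose mesh is comparable to the length of that interval. We prove that this position is asymptotically uniform for every non-dyadic stationary ergodic source on a finite alphabet, as the message length $n$ grows through a set of density one. For stationary irreducible Markov sources, including all memoryless ones, uniformity holds along all $n$ if and only if the source is non-dyadic.

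This determines the asymptotic law of the excess of the codeword length over the information content of the message, for a coder working in exact arithmetic. For independent Bernoulli$(p)$ bits with $\log_2(p/(1-p))$ irrational, and for Markov sources satisfying the analogous condition, the law does not depend on the source. The redundancy then tends to $\frac52-\log_2e\approx1.0573$ bits for the shortest prefix-free codeword, and to $\frac12-\log_2e\approx-0.9427$ bits for the shortest number in the interval. For the same sources, the Han--Hoshi sampler uses $\frac12+\log_2e+o(1)$ fair bits beyond the entropy, on average.

\bigskip\noindent
{\bf Keywords:} Arithmetic coding, redundancy, limit distribution, ergodic source, linear forms in logarithms.

\bigskip\noindent
{\bf AMS subject classifications:} Primary: 68P30, 94A29. Secondary: 60F05, 37A50, 11J86.

\section{Arithmetic coding}
An arithmetic coder assigns to a message a subinterval of $[0,1)$ whose length is the probability of the message. It then transmits enough bits to identify the interval. The method goes back to Elias and to Rissanen~\cite{Rissanen}, and it became practical with implementations such as~\cite{Witten}. See~\cite{Cover} for a textbook account.

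Mahmoud and Rivertz~\cite{MR} analyzed the coder on independent Bernoulli$(p)$ bits. They showed by the method of moments that the transmitted number has a uniform limit for every $p$, and they read this as robustness of the algorithm. They also pointed out that the best compression comes from choosing a number in the interval with as few bits as possible. How many bits that takes is not settled by their limit law. The law describes the leading digits of the interval, whereas the length of the codeword is decided by the last ones. Our purpose is to analyze these last digits, and to find out how far the robustness extends to the cost of the code.

We take the letters $B_n$, $n\in\Z$, from a stationary ergodic source on a finite ordered alphabet $\mathcal A$. The coder knows the law of the source, works in exact arithmetic, and receives $B_1,\ldots,B_n$:

\bigskip
\noindent\hspace*{1cm} $X\gets0$; \ $L\gets1$\\
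\hspace*{1cm} {\bf for} $i$ {\bf from} 1 {\bf to} $n$ {\bf do}\\
\hspace*{2cm} let $\nu$ be the law of the $i$th letter given the previous $i-1$\\
\hspace*{2cm} $X\gets X+L\sum_{a<B_i}\nu(a)$\\
\hspace*{2cm} $L\gets L\,\nu(B_i)$

\bigskip\noindent
Call the resulting interval $I_n=[X_n,X_n+L_n)$. A dyadic interval of order $k$ is one of the form $[r2^{-k},(r+1)2^{-k})$, with $r$ an integer. We study three lengths.
\begin{enumerate}
\item The length $\ell_n^{(1)}$ of the \emph{shortest number} is the least $k\ge0$ such that $I_n$ contains a multiple of $2^{-k}$. This codeword can be used when the decoder is told where it ends.
\item The length $\ell_n^{(2)}$ of the \emph{shortest prefix-free codeword} is the least $k$ such that $I_n$ contains a dyadic interval of order $k$.
\item The interval algorithm of Han and Hoshi~\cite{HH} runs the decoder on fair bits in order to simulate the source. It consumes $\ell_n^{(3)}$ bits. This is the least $k$ such that the dyadic interval of order $k$ around a uniform point of $I_n$ lies in $I_n$.
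\end{enumerate}
The corresponding \emph{overheads} are
$$D_n^{(i)}=\ell_n^{(i)}-\log_2(1/L_n),\qquad i=1,2,3.$$
The mean $\E[D_n^{(i)}]$ is the \emph{redundancy}, that is, the average length minus the entropy of the message.

\begin{example}
Take independent bits with $\Prob(B_i=1)=\frac13$. The messages $0101$ and $0110$ both have probability $\frac4{81}$, and their intervals are
$$\Big[\frac{44}{81},\frac{48}{81}\Big)\qquad\mbox{and}\qquad\Big[\frac{48}{81},\frac{52}{81}\Big).$$
The shortest numbers in them are $0.1001$ and $0.101$ in binary. The shortest prefix-free codewords are $100011$ and $10011$. So, the cost is not a function of the probability. It also depends on how the interval meets the grid.
\end{example}

The classical bounds are $0\le D_n^{(2)}<2$ and $\E[D_n^{(3)}]\le3$; see~\cite{Cover,HH}, and~\cite{WH} for first-order results on general processes. Precise redundancies are known for the Shannon code, whose length is a function of $L_n$ alone. They were found for memoryless sources in~\cite{Szp} and for Markov sources in~\cite{MS}; see the survey~\cite{DS}. The precise analysis of arithmetic coding in~\cite{DHS} treats an idealized coder, which uses Shannon--Fano lengths and so avoids the position of the interval. We know of no earlier determination of the three overheads above.

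We prove that the position is asymptotically uniform unless the source is \emph{dyadic}. Roughly, this means that its conditional probabilities are powers of~2, up to a telescoping factor. Among binary memoryless sources with $0<p<1$, only the fair coin is dyadic. For general ergodic sources the result holds along a set of message lengths of density one (Theorem~\ref{Th:ergodic}). For Markov sources it holds along all lengths, and the condition is necessary (Theorem~\ref{Th:Markov}). The laws of the overheads follow in Section~\ref{Sec:law}.

Several ideas come from earlier work. The reduction to a skew product over the circle follows the proofs of Host's theorem~\cite{Host} in~\cite{HS,Hochman}. Those proofs exploit a spectral or irrationality condition that lets one average over a continuum of scales, and~\cite{Algom} uses such methods for simultaneous equidistribution. Our entropy argument needs only two scales, and this lets us reach every non-dyadic source. For Markov sources we combine a Pisot-type argument~\cite{Salem} with Stewart's way of counting digits by linear forms in logarithms~\cite{Stewart}. A related use of digit changes in Fourier analysis appears in~\cite{VY}.

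\section{Notation}
Logarithms are to base 2. We write $\ee(x)=e^{2\pi ix}$ and $\T=\R/\Z$. The fractional part of $x$ is $\{x\}$, and its distance to the nearest integer is $\|x\|$. The sets of integer and of rational powers of 2 are $2^\Z$ and $2^\Q$. We put
$$\theta_n=\{\log L_n\}.$$
The letters $c$ and $C$ stand for positive constants that do not depend on $n$.

The source is a measure $\mu$ on $\Omega=\mathcal A^\Z$, with shift $T$. Let $\F_n=\sigma(B_i:i\le n)$, and let $p_n$ be the conditional probability, given $\F_{n-1}$, of the letter that occurs at time $n$. The entropy rate is $h=\E[-\log p_1]$. Consider the equation
\begin{equation}\label{Eq:cob}
u\circ T=\ee(r\log p_1)\,u\qquad\mbox{a.s.}
\end{equation}
The integers $r$ for which it has a measurable solution with $|u|=1$ form a group $d\Z$, with $d\ge0$. We call $d$ the \emph{span}. The source is \emph{dyadic} if $d=1$. A source with $h=0$ has $p_1=1$ a.s., so it is dyadic.

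A \emph{Markov source} is a stationary irreducible chain on $\mathcal A$, with transition probabilities $P(a,b)$ and stationary law $\pi$. Chains of higher order reduce to this case by taking blocks as letters. A \emph{walk} $w$ is a sequence of possible transitions, and $P(w)$ is the product of their probabilities. We shall see that a Markov source is dyadic exactly when $P(w)\in2^\Z$ for every closed walk $w$. We call it \emph{irrational} if two closed walks of equal length have $P(w)/P(w')\notin2^\Q$. For Bernoulli$(p)$ bits, with $q=1-p$, this says that $\log(p/q)$ is irrational.

\section{Probabilistic analysis}
Relative to the grid of mesh $2^{-k}$, the interval $I_n$ has logarithmic size $k+\log L_n$ and \emph{phase} $2^kX_n$ modulo 1. We say that \emph{the phase is uniform} along a sequence of message lengths if, along that sequence,
\begin{equation}\label{Eq:uniform}
\E\Big[\sum_{k\in\Z}\Psi(k+\log L_n,2^kX_n)\Big]-\E\Big[\sum_{k\in\Z}\int_\T\Psi(k+\log L_n,x)\,dx\Big]\to0
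\end{equation}
for every continuous $\Psi$ of compact support on $\R\times\T$. By Fej\'er's theorem and a partition of unity, this is equivalent to the convergence to 0 of the Fourier coefficients
$$\phi_n=\E\Big[\sum_{k\in\Z}g(k+\log L_n)\,\ee(j2^kX_n)\Big].$$
Here $j$ is a nonzero integer, and $g$ is continuous, with $|g|\le1$ and support inside an open interval of length 1. We fix such $j$ and $g$. At most one term of the sum is then nonzero.

For a probability vector $\nu$ on $\mathcal A^m$, let $x_\nu(w)=\sum_{w'<w}\nu(w')$, in lexicographic order. Put
$$\Phi(\nu,s)=\sum_{k\in\Z}\Big|\sum_{w:\,\nu(w)>0}\nu(w)\,g\big(k+s+\log\nu(w)\big)\,\ee\big(j2^{k+s}x_\nu(w)\big)\Big|.$$
This function has period 1 in $s$. Each word $w$ contributes at most $\nu(w)$ in total, so $\Phi$ is at most 1 and is jointly continuous.

Let $\nu_n$ be the law of the next $m$ letters given $B_1,\ldots,B_n$. If these letters form the word $w$, then
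$$X_{n+m}=X_n+L_nx_{\nu_n}(w),\qquad L_{n+m}=L_n\nu_n(w).$$
Conditioning on the first $n$ letters and discarding the factors $\ee(j2^kX_n)$, we obtain the functional inequality
\begin{equation}\label{Eq:functional}
|\phi_{n+m}|\le\E\big[\Phi(\nu_n,\theta_n)\big].
\end{equation}

Its stationary counterpart lives on $\Omega\times\T$. Let $\Phi_m(\omega,s)=\Phi(\nu,s)$, where $\nu$ is the law of $B_1\ldots B_m$ given $\F_0$. Define
$$S(\omega,s)=\big(T\omega,\ s+\log p_1(\omega)\big).$$
Call a probability measure $\rho$ on $\Omega\times\T$ \emph{admissible} if it is $S$-invariant and has first marginal $\mu$. The product of $\mu$ with Lebesgue measure is an example.

\begin{lemma}\label{Lm:rho}
Every bounded solution of~\eqref{Eq:cob} is $\F_0$-measurable. Under an admissible $\rho$, the coordinate $s$ is conditionally independent of $\omega$ given $\F_0$. If $d\ge1$, then $\rho$ is invariant under $s\mapsto s+1/d$. If $d=0$, then $\rho$ is the product of $\mu$ with Lebesgue measure.
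\end{lemma}
\begin{proof}
A solution $u$ and its shift $u\circ T^n$ differ by an $\F_n$-measurable factor of modulus 1. Therefore,
$$\big\|\E[u\mid\F_n]\big\|_2=\big\|\E[u\circ T^n\mid\F_n]\big\|_2=\big\|\E[u\mid\F_0]\big\|_2.$$
The left side tends to $\|u\|_2$, so $u$ is $\F_0$-measurable.

By the invariance of $\rho$, the function $u_r=\E_\rho[\ee(rs)\mid\omega]$ solves~\eqref{Eq:cob}. Hence it is $\F_0$-measurable for every $r$, which gives the conditional independence. By ergodicity $|u_r|$ is constant, so $u_r=0$ unless $r\in d\Z$. The last two assertions follow.
\end{proof}

\section{The Fourier coefficients}
\subsection{Ergodic sources}
We aim to show that $\int\Phi_m\,d\rho\to0$. If this fails, the recent letters carry information about the digits of the coded point in a fine grid. By Lemma~\ref{Lm:rho}, they then carry information about its digits in a second, incommensurable grid. We show that the source does not have enough entropy for both.

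In the next three lemmas the source is non-dyadic, so $h>0$. The measure $\rho$ is admissible and $S$-ergodic, and all probabilities refer to it.

Let $s_n\in[0,1)$ be the second coordinate of $S^n(\omega,s)$, and let $\G_n=\F_n\vee\sigma(s_n)$. These fields increase with $n$. By Lemma~\ref{Lm:rho}, the future letters have the same conditional law given $\G_n$ as given $\F_n$.

Construct nested intervals $J_n$, $n\in\Z$, by two rules. First, $J_0=[0,2^{s_0})$. Second, $J_n$ is the part of $J_{n-1}$ that the coder allots to $B_n$ when it uses the conditional law given $\F_{n-1}$. Let $Z_n$ be the left end of $J_n$. The length of $J_n$ is $2^{s_n-K_n}$, where
$$K_0=0,\qquad K_{n+1}-K_n=\kappa\circ S^n,\qquad\kappa=s_1-s_0-\log p_1.$$
The variable $\kappa$ is a nonnegative integer with mean $h$, so it has finite entropy, and $K_n/n\to h$ a.s. The intervals shrink to a point $U$. Given $\G_0$, each possible $J_n$, $n\ge0$, has probability equal to its relative length in $J_0$. Hence $U$ is conditionally uniform on $J_0$. Applying $S^n$ shifts the indices by $n$ and transforms the whole picture by the map $y\mapsto2^{K_n}(y-Z_n)$.

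Fix a half-open unit interval containing the support of $g$, and let $k_0$ be the integer that puts $k_0+s_0$ in it. Let $b$ be the largest possible value of $k_0$. Define
\begin{gather*}
\zeta_m=\ee\big(j2^{k_0}(Z_0-Z_{-m})\big),\qquad \Hf_m=\G_{-m}\vee\sigma(k_0-K_{-m}),\\
M_m=\E\big[g(k_0+s_0)\,\zeta_m\mid\Hf_m\big].
\end{gather*}

\begin{lemma}\label{Lm:W}
The variables $M_m/\zeta_m$ converge in $L^2$ to a limit $W$, and $\int\Phi_m\,d\rho\to\E|W|$.
\end{lemma}
\begin{proof}
On the event $k_0-K_{-m}=k$, we have
$$k_0+s_0=k+s_{-m}+\log\frac{|J_0|}{|J_{-m}|},\qquad 2^{k_0}(Z_0-Z_{-m})=2^{k+s_{-m}}\,\frac{Z_0-Z_{-m}}{|J_{-m}|}.$$
Summing over $k$ gives $\E\big[|M_m|\bigm|\G_{-m}\big]=\Phi_m\circ S^{-m}$. Thus $\E|M_m|=\int\Phi_m\,d\rho$.

Let $m'>m$. Both $K_{-m}-K_{-m'}$ and $2^{K_{-m}}(Z_{-m}-Z_{-m'})$ are $\G_{-m}$-measurable. It follows that $\Hf_{m'}\subset\Hf_m$ and that $\zeta_{m'}/\zeta_m$ is $\Hf_m$-measurable. So, $M_{m'}$ is the conditional expectation of $M_m\zeta_{m'}/\zeta_m$ given $\Hf_{m'}$. By orthogonality,
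$$\Big\|\frac{M_m}{\zeta_m}-\frac{M_{m'}}{\zeta_{m'}}\Big\|_2^2=\|M_m\|_2^2-\|M_{m'}\|_2^2.$$
The norms $\|M_m\|_2$ decrease, and the sequence is Cauchy.
\end{proof}

Put $\tilde U=j2^bU$.

\begin{lemma}\label{Lm:predict}
Suppose that $\Prob(W\ne0)>0$. For every $\varepsilon>0$, there is a finite-valued random variable $\xi$ with the following property. For all large $m$, some variable with values in the closed unit disc, measurable with respect to $\G_0\vee\sigma(K_m,\xi\circ S^m)$, is within $\varepsilon$ of $\ee(2^{K_m}\tilde U)$ with probability at least $1-\varepsilon$.
\end{lemma}
\begin{proof}
After composing with $S^{-m}$, the task is to approximate
$$Q_m=\ee\big(j2^b(U-Z_{-m})\big)$$
using $\G_{-m}$, $K_{-m}$ and $\xi$. Let $\tau$ be the least $t\ge0$ with $W\circ S^{-t}\ne0$. It is a.s.\ finite, by ergodicity. On the event $\tau=t$, put
$$r=b-k_0\circ S^{-t}-K_{-t},\qquad V=(W\circ S^{-t})^{-2^r}\,\ee\big(j2^b(U-Z_{-t})\big).$$
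The integer $r$ is nonnegative. For $m>t$, we have on this event
$$Q_m=(\zeta_{m-t}\circ S^{-t})^{2^r}\,\ee\big(j2^b(U-Z_{-t})\big).$$
Lemma~\ref{Lm:W} now shows that $Q_m-(M_{m-t}\circ S^{-t})^{2^r}V\to0$ in probability on this event. The variable $M_{m-t}\circ S^{-t}$ has modulus at most 1, and it is determined by $\G_{-m}$ and by
$$(k_0-K_{t-m})\circ S^{-t}=b-r-K_{-m}.$$
Take for $\xi$ the triple $(\tau,r,V)$, truncated on an event of small probability, with $V$ rounded to a fine grid. Finally, project the resulting approximation onto the unit disc.
\end{proof}

Let $d_*=d$ if $d\ge2$, and $d_*=2$ if $d=0$. The rotation $R(\omega,s)=(\omega,s+1/d_*)$ commutes with $S$ and preserves $\rho$ and $\G_0$. We have
$$\tilde U\circ R=\lambda\tilde U,\qquad\lambda\in\big\{2^{1/d_*},\,2^{1/d_*-1}\big\},$$
where $\lambda$ is $\G_0$-measurable. Let $\Gamma_N$ be the block of binary digits of $\{\tilde U\}$ in positions $d_*N+1,\ldots,d_*N+N$. We write $H$ for Shannon entropy.

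\begin{lemma}\label{Lm:two}
We have $H(\Gamma_N,\Gamma_N\circ R\mid\G_0)\ge2N-O(1)$.
\end{lemma}
\begin{proof}
Condition on $\G_0$. Then $y=2^{d_*N}\tilde U$ is uniform on an interval whose length $A$ is of order $2^{d_*N}$. Specifying both blocks confines each of $\{y\}$ and $\{\lambda y\}$ to an interval of length $2^{-N}$.

The number $\lambda$ is algebraic of degree $d_*$, so Liouville's inequality gives $\|r\lambda\|\ge cr^{1-d_*}$ for integers $r\ge1$. Hence its continued fraction has a convergent whose denominator $v$ satisfies $2^N\le v\le C2^{(d_*-1)N}$. For $0<r<v$, we have $\|r\lambda\|\ge1/(2v)$.

Write $y=r+x$, with $r$ an integer and $x=\{y\}$. For fixed $x$, at most $3v2^{-N}$ out of any $v$ consecutive integers $r$ put $\{\lambda(r+x)\}$ in the prescribed interval. The possible values of $r$ are covered by $O(A/v)$ such runs. Integrating over $x$, we see that each value of the pair of blocks has conditional probability $O(4^{-N})$.
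\end{proof}

\begin{prop}\label{Pr:main}
If the source is non-dyadic, then $\int\Phi_m\,d\rho\to0$ for every admissible $\rho$.
\end{prop}
\begin{proof}
Almost all ergodic components of $\rho$ are admissible, because $\mu$ is ergodic. By bounded convergence we may therefore take $\rho$ ergodic. Suppose that the limit is not 0. Then $\Prob(W\ne0)>0$, by Lemma~\ref{Lm:W}.

Let $\delta=\frac15$, and put
$$m_1=\lfloor(d_*-\delta)N/h\rfloor,\qquad m_2=\lceil(d_*+1+\delta)N/h\rceil.$$
With probability tending to 1 as $N\to\infty$, we have $K_{m_1}\le d_*N$ and $K_{m_2}\ge(d_*+1)N$. Take $\xi$ from Lemma~\ref{Lm:predict}, for an $\varepsilon$ to be chosen below. Let $\Xi$ consist of $K_{m_1}$ and the pairs $(\kappa,\xi)\circ S^m$, $m_1\le m<m_2$.

An extension by rotations of the circle adds no entropy~\cite{AR}. So, $S$ has Kolmogorov--Sinai entropy $h$, and the stationary process generated by $(\kappa,\xi,\kappa\circ R,\xi\circ R)$ has entropy rate at most $h$. Also, $K_{m_1}$ is a nonnegative integer with mean $O(N)$, so its entropy is $O(\log N)$. Consequently,
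\begin{equation}\label{Eq:side}
H(\Xi,\Xi\circ R)\le(1+2\delta)N+o(N).
\end{equation}

We now guess $\Gamma_N$ from $\G_0$ and $\Xi$. The digit in position $k+1$ is a.s.\ given by the sign of $\Im\,\ee(2^k\tilde U)$. Find $m$ with $K_m\le k<K_{m+1}$. Raise the approximation of $\ee(2^{K_m}\tilde U)$ to the power $2^{k-K_m}$, and read the sign of its imaginary part.

Fix an integer $\kappa_0$. If $\kappa\circ S^m\le\kappa_0$ and the approximation is within $\varepsilon$, then the guess is correct unless $|\Im\,\ee(2^k\tilde U)|\le2^{\kappa_0}\varepsilon$. The latter event has probability $O(2^{\kappa_0}\varepsilon)$. Each time $m$ serves $\kappa\circ S^m$ positions. Hence the expected number of wrong digits is at most
$$(m_2-m_1)\big(\E[\kappa\,{\bf 1}_{\{\kappa>\kappa_0\}}]+\kappa_0\varepsilon\big)+O(2^{\kappa_0}\varepsilon N)+o(N).$$
Choosing $\kappa_0$ large and then $\varepsilon$ small, we make this an arbitrarily small fraction of $N$. Apply Fano's inequality to each digit and use the concavity of the binary entropy function. For a suitable choice and all large $N$, we get $H(\Gamma_N\mid\G_0,\Xi)\le\delta N$.

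The same bound holds after composing with $R$. Together with~\eqref{Eq:side}, this gives
$$H(\Gamma_N,\Gamma_N\circ R\mid\G_0)\le(1+4\delta)N+o(N)=\tfrac95N+o(N),$$
contradicting Lemma~\ref{Lm:two}.
\end{proof}

\begin{theorem}\label{Th:ergodic}
For every non-dyadic stationary ergodic source on a finite alphabet, the phase is uniform along a set of message lengths of density one.
\end{theorem}
\begin{proof}
Let $\rho_N$ be the average, over $1\le n\le N$, of the laws of $(T^n\omega,\theta_n)$. Every subsequence has a further subsequence that converges weakly, say to $\rho$. All these measures have first marginal $\mu$. So, the convergence extends to bounded test functions that are measurable in $\omega$ and continuous in $s$, since such functions can be approximated in $L^1(\mu;C(\T))$ by continuous ones.

By stationarity and martingale convergence, the difference between $\nu_n$ and the law of the next $m$ letters given $\F_n$ tends to 0 in probability. Taking $m=1$ shows that $\log L_{n+1}-\log L_n-\log p_{n+1}\to0$ in probability. Hence $\rho$ is admissible. For general $m$, the inequality~\eqref{Eq:functional} and the uniform continuity of $\Phi$ give, along the subsequence,
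$$\limsup\frac1N\sum_{n=1}^N|\phi_n|\le\int\Phi_m\,d\rho.$$
By Proposition~\ref{Pr:main}, the averages of $|\phi_n|$ tend to 0. A diagonal argument over a countable dense family of pairs $(j,g)$ produces one set of density one along which all the coefficients tend to 0.
\end{proof}

\subsection{Markov sources}
For Markov sources we remove the exceptional set. Fix a letter $o$, chosen to have two possible successors if there is such a letter. A \emph{loop} is a closed walk from $o$ to $o$. Let $\K\subset\R$ be the field generated by the probabilities of the loops.

\begin{lemma}\label{Lm:field}
For a Markov source, the following hold.
\begin{enumerate}
\item[(a)] The source is dyadic if and only if $P(w)\in2^\Z$ for all loops, or equivalently for all closed walks.
\item[(b)] All $P(a,b)$ and $\pi(a)$ lie in $\K$.
\item[(c)] If the source is irrational, then $(B_n,\theta_n)$ converges in distribution to the product of $\pi$ with Lebesgue measure.
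\item[(d)] Otherwise, $\K$ is a number field, and the number of possible values of $\theta_n$ is bounded uniformly in $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each letter $a$, fix a walk from $o$ to $a$, of length $n_a$ and probability $t_a$. Put $A(a,b)=t_aP(a,b)/t_b$. Each nonzero entry is a ratio of probabilities of two loops, whose lengths differ by $n_a+1-n_b$.

(a) If all loops have probability in $2^\Z$, then $u=\ee(\log t_{B_0})$ solves~\eqref{Eq:cob} with $r=1$. Conversely, a solution is $\F_0$-measurable by Lemma~\ref{Lm:rho}. The same argument with time reversed shows that it is measurable with respect to $\sigma(B_i:i\ge0)$. By the Markov property, it is a function of $B_0$. Multiplying~\eqref{Eq:cob} around a closed walk $w$ gives $P(w)\in2^\Z$.

(b) The matrix $A$ has entries in $\K$, and $(t_a)$ is an eigenvector for its simple eigenvalue 1. So, the ratios $t_a/t_b$ lie in $\K$. Hence so do the $P(a,b)$ and the stationary probabilities.

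(c) For an integer $r\ne0$, consider the matrix with entries $P(a,b)\,\ee(r\log P(a,b))$. By Wielandt's theorem \cite[Section 8.4]{Horn}, its spectral radius is less than 1 unless $\ee(r\log P(a,b))=\zeta u_b/u_a$ on all transitions, for some numbers $\zeta$ and $u_a$ of modulus 1. In that case, closed walks of equal length would have probability ratios in $2^\Q$. Therefore, $\E[\ee(r\theta_n){\bf 1}_{\{B_n=a\}}]\to0$.

(d) Compare powers of loops that have equal length. This gives $\gamma>0$ such that each loop of length $l$ has probability in $\gamma^l2^\Q$. Put $t'_a=t_a\gamma^{-n_a}$. The nonzero entries of the matrix $A'(a,b)=\gamma^{-1}t'_aP(a,b)/t'_b$ lie in $2^\Q$, and $1/\gamma$ is an eigenvalue of $A'$. Thus $\gamma$ is algebraic, and so is every loop probability. By (b), the field $\K$ is finitely generated, so it is a number field. The last assertion follows from
$$L_n=\pi(B_1)\,\gamma^{n-1}\,\frac{t'_{B_n}}{t'_{B_1}}\prod_{i=2}^nA'(B_{i-1},B_i).\qedhere$$
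\end{proof}

Suppose now that the source is neither dyadic nor irrational. The chain is not a deterministic cycle, so the probability of a walk decays exponentially in its length:
\begin{equation}\label{Eq:growth}
c\,2^{c(n-i)}\le L_i/L_n\le2^{C(n-i)},\qquad1\le i\le n.
\end{equation}
Take loops $w_1,w_2$ with different first steps. The loops $w_1w_2$ and $w_2w_1$ have the same length and the same probability. Appended to a message ending in $o$, they give disjoint intervals of a common length $L$. The left ends of these intervals differ by $\Delta L$, where $\Delta$ is a fixed nonzero element of $\K$.

The reciprocals of the loop probabilities are closed under multiplication and generate $\K$, so they span $\K$ over $\Q$. Hence, for each letter $a$, we can choose a set $\mathcal W_a$ of walks from $o$ to $a$ such that the numbers $1/P(w)$, $w\in\mathcal W_a$, form a basis of $\K$ over $\Q$.

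For $z>0$ with $\log z$ in the support of $g$, put
$$y_i=j\Delta zL_i/L_n.$$
Call the index $i$ \emph{good} if $\|y_i/P(w)\|<\delta$ for all $w\in\mathcal W_{B_i}$, and \emph{bad} otherwise. Here $\delta\in(0,\frac12)$ is a small constant depending only on the source. For fixed $z$, this property is determined by $B_i$ and $L_i/L_n$, hence by $B_i,\ldots,B_n$.

We write $\hgt$ for the absolute logarithmic Weil height, and use Baker's theorem in the following form~\cite{Matveev}. Let $\beta_1,\ldots,\beta_t$ be nonzero elements of $\K$, and let $b_1,\ldots,b_t$ be integers of absolute value at most $B$, where $B\ge2$. If $\Lambda=\prod_r\beta_r^{b_r}-1\ne0$, then
\begin{equation}\label{Eq:Baker}
\log|\Lambda|\ge-C(t,\K)\,\log B\,\prod_{r=1}^t\max\{1,\hgt(\beta_r)\}.
\end{equation}

\begin{lemma}\label{Lm:bad}
Let the Markov source be neither dyadic nor irrational. Outside an event of probability $o(1)$, the following holds. For every $z$ as above with $z/L_n\in2^\Z$, at least $c\log n/\log\log n$ indices in $(n-n^{1/4},n]$ are bad.
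\end{lemma}
\begin{proof}
Write $z=2^kL_n$, so that $k=O(n)$ and $y_i=j\Delta2^kL_i$. For a good index $i$, let $N_{i,w}$ be the integer nearest to $y_i/P(w)$. The trace form of $\K$ over $\Q$ is nondegenerate, so there is a unique $\alpha_i\in\K$ with
\begin{equation}\label{Eq:trace}
{\rm Tr}\big(\alpha_iL_i/P(w)\big)=N_{i,w},\qquad w\in\mathcal W_{B_i}.
\end{equation}
Put $\eta_i=\alpha_iL_i$. It is an integer combination of one of finitely many dual bases, so its denominator is bounded. Regard~\eqref{Eq:trace} as an invertible linear system for the conjugates of $\eta_i$. Since $N_{i,w}=y_i/P(w)+O(1)$, we get
\begin{equation}\label{Eq:conj}
\eta_i=y_i+O(1),\qquad\sigma(\eta_i)=O(1)
\end{equation}
for each embedding $\sigma$ of $\K$ other than the identity. By~\eqref{Eq:growth}, $\hgt(\eta_i)=O(n-i+1)$. Moreover, $|\eta_i|\ge|y_i|/2>0$ when $n-i\ge C_0$, for a large constant $C_0$.

Suppose that $i-1$ and $i$ are both good. Each $L_{i-1}/P(w')$, $w'\in\mathcal W_{B_{i-1}}$, is a rational combination of the numbers $L_i/P(w)$, $w\in\mathcal W_{B_i}$, with coefficients in a fixed finite set. Multiply by $j\Delta2^k$ and clear the denominators of the coefficients. If $\delta$ is small enough, the nearest integers satisfy the same relation. Hence $\alpha_i$ also satisfies~\eqref{Eq:trace} at $i-1$, and $\alpha_{i-1}=\alpha_i$.

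Now let all indices from $i_1$ to $i_2$ be good, where $n-n^{1/4}<i_1\le i_2\le n-C_0$. The ratio $y_i/\eta_i$ is constant on this run. So,
$$\Lambda:=\frac{j\Delta2^kL_{i_2}}{\eta_{i_2}}-1=\frac{y_{i_1}}{\eta_{i_1}}-1=O\big(2^{-c(n-i_1)}\big).$$
The number $L_{i_2}$ is a product of fixed elements of $\K$, with exponents at most $n$. If $\Lambda\ne0$, then~\eqref{Eq:Baker} gives
$$n-i_1\le C\,(n-i_2+1)\log n.$$
Assume that $\Lambda\ne0$ for every such run. Then each range $x\le n-i\le C'x\log n$ inside $[C_0,n^{1/4})$ contains a bad index, and the lemma follows. It remains to exclude $\Lambda=0$, that is, $\eta_i=y_i$ for some $i$ with $C_0\le n-i<n^{1/4}$.

\emph{Case 1: all loop probabilities lie in $2^\Q$.} They do not all lie in $2^\Z$, so $\K\ne\Q$ and there is an embedding $\sigma$ other than the identity. It preserves the modulus of every loop probability. Since $L_i$ is a loop probability times a factor from a fixed finite set, $|\sigma(y_i)|\ge c|y_i|$. For large $C_0$, the equality $\eta_i=y_i$ contradicts~\eqref{Eq:growth} and~\eqref{Eq:conj}.

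\emph{Case 2: some loop has probability $\beta\notin2^\Q$.} The vectors $(\log|2|_v)$ and $(\log|\beta|_v)$, indexed by the places $v$ of $\K$, are linearly independent. Indeed, a place above 2 shows that a factor of proportionality would be rational, and Kronecker's theorem would then give $\beta\in2^\Q$. So, some linear combination $\chi$ of two of the maps $\log|\cdot|_v$ has $\chi(2)=0$ and $\chi(\beta)\ne0$. It satisfies $|\chi|\le C\,\hgt$.

If $\eta_i=y_i$, then $2^kL_n=\eta_i(L_n/L_i)/(j\Delta)$ has height $O(n^{1/4})$. Thus $|\chi(L_n)|\le Cn^{1/4}$. On the other hand,
$$\chi(L_n)=\chi(\pi(B_1))+\sum_{l=2}^n\chi\big(P(B_{l-1},B_l)\big)$$
is an additive functional of the chain with a nonzero sum around a loop. It has either nonzero drift or positive asymptotic variance. By the law of large numbers or the central limit theorem for finite chains, $\Prob(|\chi(L_n)|\le Cn^{1/4})\to0$.
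\end{proof}

\begin{theorem}\label{Th:Markov}
For a non-dyadic Markov source, the phase is uniform as $n\to\infty$ through all integers. For a dyadic Markov source, it is not uniform along any subsequence.
\end{theorem}
\begin{proof}
An irrational source is non-dyadic, by Lemma~\ref{Lm:field}(a). For such a source, \eqref{Eq:functional} and Lemma~\ref{Lm:field}(c) give
$$\limsup_{n\to\infty}|\phi_n|\le\int\!\!\int\Phi_m(\omega,s)\,ds\,d\mu(\omega).$$
The right side tends to 0 as $m\to\infty$, by Proposition~\ref{Pr:main}.

Next, let the source be neither dyadic nor irrational. By Lemma~\ref{Lm:field}(d), $\phi_n$ is a sum of boundedly many terms
$$g(\log z)\,\E\big[{\bf 1}_{\mathcal E}\,\ee(jzX_n/L_n)\big],\qquad\mathcal E=\{z/L_n\in2^\Z\},$$
with $z$ nonrandom. Fix one of them. Let $l$ exceed the length of $w_1w_2w$ for all $w\in\bigcup_a\mathcal W_a$.

Scan the message backward from $i=n$, for as long as $i>l$. If $i$ is good, move to $i-1$. If $i$ is bad, make a \emph{trial}, as follows. Select the first $w\in\mathcal W_{B_i}$ with $\|y_i/P(w)\|\ge\delta$. Declare a success if the walk of the message up to time $i$ ends with $w_1w_2w$ or with $w_2w_1w$. In either event, move to $i-l$. The time-reversed source is a Markov chain, so each trial succeeds with conditional probability at least $c$, given the earlier steps of the scan.

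Exchanging $w_1w_2$ and $w_2w_1$ at a success changes neither $L_n$ nor the course of the scan. It shifts $jzX_n/L_n$ by $\pm y_i/P(w)$, whatever the choices at the other successes. Condition on the message up to these exchanges. The choices are then independent and fair. Therefore, if $\Sigma$ is the number of successes,
$$\big|\E[{\bf 1}_{\mathcal E}\,\ee(jzX_n/L_n)]\big|\le\E\Big[{\bf 1}_{\mathcal E}\prod_{\rm successes}\big|\cos\big(\pi y_i/P(w)\big)\big|\Big]\le\E\big[{\bf 1}_{\mathcal E}(\cos\pi\delta)^\Sigma\big].$$
Each trial accounts for at most $l$ bad indices. By Lemma~\ref{Lm:bad}, for any fixed $M$, the probability that $\mathcal E$ occurs with fewer than $M$ trials tends to 0. So, the last expectation is at most $\big(1-c(1-\cos\pi\delta)\big)^M+o(1)$. Letting $M\to\infty$ gives $\phi_n\to0$.

Finally, let the source be dyadic. Then $\K=\Q$, and each $L_i$ is an element of $2^\Z$ times a rational from a fixed finite set. Also, $X_n$ is a combination of $L_0,\ldots,L_{n-1}$ with coefficients from a fixed finite set of rationals. Hence there is a fixed integer $j_0\ge1$ with $j_02^kX_n\in\Z$ whenever $2^kL_n\ge1$. Take $\Psi(u,x)=g_0(u)\ee(j_0x)$, where $g_0\ge0$ is supported in $(0,3)$ and equals 1 on $[1,2]$. The difference in~\eqref{Eq:uniform} is at least 1 for every $n$.
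\end{proof}

\section{The limiting distribution of the codeword length}\label{Sec:law}
We can now pass from the phase to the overheads. Put
$$F_1(u)=\min\{1,2^u\},\qquad F_2(u)=\min\{1,(2^u-1)^+\},\qquad F_3(u)=(1-2^{-u})^+,$$
and let $f_i(u)=F_i(u)-F_i(u-1)$. For each $\theta\in[0,1)$, the numbers $f_i(u)$, $u\in\theta+\Z$, form a probability distribution. Summing geometric series, we find that the three means are
$$\psi_1(\theta)=\theta-2^\theta,\qquad\psi_2(\theta)=2+\theta-2^\theta,\qquad\psi_3(\theta)=\theta+2^{1-\theta}.$$
Each $\psi_i$ extends to a continuous function on $\T$.

\begin{lemma}\label{Lm:UI}
The sequences $D_n^{(2)}$ and $D_n^{(3)}$ are uniformly integrable. For a non-dyadic Markov source, so is $D_n^{(1)}$.
\end{lemma}
\begin{proof}
We have $0\le D_n^{(2)}<2$, $D_n^{(3)}\ge0$ and $D_n^{(1)}<1$. At most two dyadic intervals of order $k$ meet $I_n$ without lying in it. So, $\Prob(\ell_n^{(3)}>k\mid I_n)\le2^{1-k}/L_n$, and $D_n^{(3)}$ has a uniformly exponential tail.

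For a Markov source, let $p_*$ be the least positive number among the $P(a,b)$ and $\pi(a)$. Given $t>0$, put $m=\lfloor t/\log(1/p_*)\rfloor$. The event $D_n^{(1)}<-t$ is empty if $m\ge n$. Otherwise it implies that
$$2^{-\ell_n^{(1)}}>2^tL_n\ge L_{n-m}.$$
Then $I_{n-m}$ contains only one multiple of $2^{-\ell_n^{(1)}}$. This point is the shortest number in $I_{n-m}$, and it lies in $I_n$. At most one continuation of the first $n-m$ letters has this property, and its conditional probability is $O(2^{-cm})$.
\end{proof}

\begin{theorem}\label{Th:law}
Let the source be stationary, ergodic and non-dyadic. There is a set of message lengths of density one along which, for $i=1,2,3$ and every bounded continuous $f$,
\begin{equation}\label{Eq:law}
\E\big[f(D_n^{(i)})\big]=\E\Big[\sum_{u\in\theta_n+\Z}f(u)f_i(u)\Big]+o(1).
\end{equation}
Along this set, for $i=2,3$,
\begin{equation}\label{Eq:mean}
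\E\big[D_n^{(i)}\big]=\E\big[\psi_i(\theta_n)\big]+o(1).
\end{equation}
For a non-dyadic Markov source, both statements hold along all $n$ and for $i=1,2,3$.
\end{theorem}
\begin{proof}
For $k\ge0$, we have $\Prob(\ell_n^{(i)}\le k\mid I_n)=\chi_i(2^kL_n,2^kX_n)$, where
$$\chi_1(z,x)={\bf 1}_{\{\lceil x\rceil<x+z\}},\qquad\chi_2(z,x)={\bf 1}_{\{\lceil x\rceil+1\le x+z\}},$$
$$\chi_3(z,x)=\frac{(\lfloor x+z\rfloor-\lceil x\rceil)^+}z.$$
These functions have period 1 in $x$, and $\int_0^1\chi_i(2^u,x)\,dx=F_i(u)$.

First let $f$ have compact support, and put $\Psi(u,x)=(f(u)-f(u+1))\chi_i(2^u,x)$. Summation by parts gives
$$\E\big[f(D_n^{(i)})\big]=\E\Big[\sum_{k\in\Z}\Psi(k+\log L_n,2^kX_n)\Big]+o(1).$$
The error accounts for the terms with $k<0$, which vanish with probability tending to 1 because $L_n\to0$ a.s.

The function $\Psi$ is bounded, and it is continuous off the curves $x\equiv0$ and $x+2^u\equiv0$ modulo 1. So, it lies between two continuous functions, with support in a fixed compact set, whose difference has an arbitrarily small integral in $x$, uniformly in $u$. Hence~\eqref{Eq:uniform} applies to $\Psi$, by Theorem~\ref{Th:ergodic} or~\ref{Th:Markov}. A second summation by parts yields~\eqref{Eq:law}.

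The distributions on the right of~\eqref{Eq:law} have exponential tails, uniformly in $\theta_n$. This extends~\eqref{Eq:law} to bounded continuous $f$. With Lemma~\ref{Lm:UI}, it also gives~\eqref{Eq:mean}.
\end{proof}

In particular, along the set in the theorem, the prefix-free redundancy is within $o(1)$ of the range of $\psi_2$, which is contained in $[1,\,1.0861]$. The fair coin, with redundancy 0, shows that dyadic sources cannot all be included.

\begin{cor}\label{Cor:universal}
For every irrational Markov source, $D_n^{(i)}$ converges in distribution to the law with density $f_i$, for $i=1,2,3$. Moreover,
$$\E\big[D_n^{(1)}\big]\to\frac12-\log e,\qquad\E\big[D_n^{(2)}\big]\to\frac52-\log e,\qquad\E\big[D_n^{(3)}\big]\to\frac12+\log e.$$
For every stationary ergodic source of span 0, the last two limits hold in the Ces\`aro sense.
\end{cor}
\begin{proof}
By Lemma~\ref{Lm:field}(c), $\theta_n$ is asymptotically uniform, and the three constants are $\int_0^1\psi_i$. For span 0, Lemma~\ref{Lm:rho} shows that the measures $\rho_N$ in the proof of Theorem~\ref{Th:ergodic} converge to the product of $\mu$ with Lebesgue measure. The redundancies for $i=2,3$ are bounded, so a set of density zero does not affect their averages.
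\end{proof}

For instance, the limit density of the prefix-free overhead is $2^u-1$ on $[0,1]$ and $2-2^{u-1}$ on $[1,2]$. The next corollary completes the analysis for the model of~\cite{MR}.

\begin{cor}
Let the bits be independent Bernoulli$(p)$, with $0<p<1$ and $p\ne\frac12$. If $\log(p/q)$ is irrational, the limits of Corollary~\ref{Cor:universal} hold. If $\log(p/q)=a/b$ in lowest terms, with $b\ge1$, then for $i=1,2,3$,
$$\E\big[D_n^{(i)}\big]=\frac1b\sum_{r=0}^{b-1}\psi_i\Big(\Big\{n\log q+\frac rb\Big\}\Big)+o(1).$$
\end{cor}
\begin{proof}
The source is non-dyadic, since $p$ and $q$ cannot both lie in $2^\Z$. In the rational case, $\log L_n$ is $n\log q$ plus $a/b$ times the number of ones. That number is asymptotically uniform modulo $b$.
\end{proof}

The same constant appears when the coder does not know $p$. The adaptive coder studied in idealized form in~\cite{DHS} uses the Krichevsky--Trofimov rule. After seeing $t$ ones among $n$ bits, it gives the next 1 the probability $(t+\frac12)/(n+1)$.

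\begin{cor}
Feed this adaptive coder with independent Bernoulli$(p)$ bits, where $\log(p/q)$ is irrational. Its shortest prefix-free codeword has average length
$$nh+\frac12\log\frac{\pi n}{2e}+\frac52-\log e+o(1).$$
\end{cor}
\begin{proof}
Here $L_n=\Gamma(t+\frac12)\Gamma(n-t+\frac12)/(\pi\,n!)$, with $t$ binomial. Replacing $t$ by $t+1$ changes its law by $o(1)$ in total variation, and changes $\log L_n$ by $\log(p/q)+o(1)$ in probability. Thus $\big(1-\ee(r\log(p/q))\big)\E[\ee(r\theta_n)]\to0$ for every integer $r$, and $\theta_n$ is asymptotically uniform.

The coder's law for the next $m$ bits converges in probability to the true law $\nu$. The derivation of~\eqref{Eq:functional} therefore gives $|\phi_{n+m}|\le\E[\Phi(\nu,\theta_n)]+o(1)$. By Proposition~\ref{Pr:main}, $\phi_n\to0$. The proof of Theorem~\ref{Th:law} now shows that $\E[D_n^{(2)}]\to\frac52-\log e$. Finally, Stirling's formula gives $\E[-\log L_n]=nh+\frac12\log\frac{\pi n}{2e}+o(1)$.
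\end{proof}

\section{Concluding remarks}
The robustness observed in~\cite{MR} for the leading digits of the codeword persists in its last digits, provided that the source is non-dyadic. The source then enters the asymptotic law of the overhead only through the fractional part of the information content. For irrational Markov sources that dependence disappears too, and stopping at the shortest prefix-free codeword saves $\log e-1\approx0.44$ bits on average over the textbook length $\lceil\log(1/L_n)\rceil+1$.

We have not obtained rates of convergence. For general ergodic sources, we do not know when the exceptional set of density zero can be removed, and we have the law of $D_n^{(1)}$ but not its mean. Coders with registers of fixed precision are outside the present analysis.

\begin{thebibliography}{99}
\bibitem{AR} Abramov, L.\ and Rokhlin, V.\ (1962). The entropy of a skew product of measure-preserving transformations. {\em Vestnik Leningrad.\ Univ.} {\bf 17}, 5--13.
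\bibitem{Algom} Algom, A.\ (2019). A simultaneous version of Host's equidistribution theorem. arXiv:1904.12506.
\bibitem{Cover} Cover, T.\ and Thomas, J.\ (2006). {\em Elements of Information Theory}, 2nd ed. Wiley.
\bibitem{DHS} Drmota, M., Hwang, H.-K.\ and Szpankowski, W.\ (2002). Precise average redundancy of an idealized arithmetic coding. {\em Proc.\ Data Compression Conference}, 222--231.
\bibitem{DS} Drmota, M.\ and Szpankowski, W.\ (2017). Redundancy of lossless data compression for known sources by analytic methods. {\em Found.\ Trends Commun.\ Inf.\ Theory} {\bf 13}, 277--417.
\bibitem{HH} Han, T.\ S.\ and Hoshi, M.\ (1997). Interval algorithm for random number generation. {\em IEEE Trans.\ Inform.\ Theory} {\bf 43}, 599--611.
\bibitem{Hochman} Hochman, M.\ (2021). A short proof of Host's equidistribution theorem. arXiv:2103.08938.
\bibitem{HS} Hochman, M.\ and Shmerkin, P.\ (2015). Equidistribution from fractal measures. {\em Invent.\ Math.} {\bf 202}, 427--479.
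\bibitem{Horn} Horn, R.\ and Johnson, C.\ (2013). {\em Matrix Analysis}, 2nd ed. Cambridge University Press.
\bibitem{Host} Host, B.\ (1995). Nombres normaux, entropie, translations. {\em Israel J.\ Math.} {\bf 91}, 419--428.
\bibitem{MR} Mahmoud, H.\ and Rivertz, H.\ (2025). Probabilistic analysis of arithmetic coding showing its robustness. arXiv preprint.
\bibitem{Matveev} Matveev, E.\ (2000). An explicit lower bound for a homogeneous rational linear form in the logarithms of algebraic numbers, II. {\em Izv.\ Math.} {\bf 64}, 1217--1269.
\bibitem{MS} Merhav, N.\ and Szpankowski, W.\ (2013). Average redundancy of the Shannon code for Markov sources. {\em IEEE Trans.\ Inform.\ Theory} {\bf 59}, 7186--7193.
\bibitem{Rissanen} Rissanen, J.\ (1976). Generalized Kraft inequality and arithmetic coding. {\em IBM J.\ Res.\ Develop.} {\bf 20}, 198--203.
\bibitem{Salem} Salem, R.\ (1963). {\em Algebraic Numbers and Fourier Analysis}. Heath.
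\bibitem{Stewart} Stewart, C.\ (1980). On the representation of an integer in two different bases. {\em J.\ Reine Angew.\ Math.} {\bf 319}, 63--72.
\bibitem{Szp} Szpankowski, W.\ (2000). Asymptotic average redundancy of Huffman (and other) block codes. {\em IEEE Trans.\ Inform.\ Theory} {\bf 46}, 2434--2443.
\bibitem{VY} Varj\'u, P.\ and Yu, H.\ (2022). Fourier decay of self-similar measures and self-similar sets of uniqueness. {\em Anal.\ PDE} {\bf 15}, 843--858.
\bibitem{WH} Watanabe, S.\ and Han, T.\ S.\ (2019). Interval algorithm for random number generation: information spectrum approach. arXiv:1904.09782.
\bibitem{Witten} Witten, I., Neal, R.\ and Cleary, J.\ (1987). Arithmetic coding for data compression. {\em Comm.\ ACM} {\bf 30}, 520--540.
\end{thebibliography}
\end{document}
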